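# A Short Proof That the Sparsity Regularized Huber Loss Attains Its Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** Akkaya and Pınar used the theory of asymptotically level stable functions to prove that the Huber loss with an $\ell_0$ penalty has a global minimizer. We prove their theorem in one paragraph, for an arbitrary matrix, from the Bolzano–Weierstrass theorem and the closedness of linear subspaces. Their description of local minimizers and their necessary conditions for strict and for global minimizers also receive short proofs. An example shows that their sufficient condition for strictness fails, and an exact criterion is given in its place.

**Keywords** Huber loss function · $\ell_0$ regularization · Existence of solutions · Global minimizer · Strict local minimizer

**Mathematics Subject Classification** 62J05 · 90C26 · 90C46

## 1 Introduction

A linear model fitted to contaminated data is often required to resist outliers and to use few variables. The Huber loss [1] serves the first purpose, and a penalty on the number of nonzero coefficients serves the second. Their sum is discontinuous, and it stays bounded along the kernel of the design matrix. The usual existence theorem for coercive functions therefore does not apply to an underdetermined system.

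Akkaya and Pınar [2] analyzed the minimizers of this objective. We take their main theorem to be the existence of a global minimizer for all data and all positive parameters [2, Theorem 6.2]. Since they do not designate a single main result, we also treat the other results announced in their abstract.

Their existence proof follows Nikolova's treatment of least squares [3]. It establishes lower semicontinuity, computes the kernel of the asymptotic function, verifies asymptotic level stability, and then invokes a theorem from the book of Auslander and Teboulle [4]. Essafri, Calatroni and Soubies [5] use the same method for other data terms. Zhang, Xiu and Qi [6] recently extended it to composite cardinality penalties.

Other existence results are available. Lu and Li [7, Theorem 2.1] treat a class of penalties that are monotone in the absolute values of the coefficients, and this class includes $\ell_0$. The argument closest to ours is that of Zhang and Li [8, Sect. 2], for losses built from a norm of the residual. They first solve the problem on each fixed support, citing an attainment theorem for piecewise linear functions in the $\ell_1$ case. They then reach the penalized problem through further auxiliary problems. The dual problem in [6] is also reduced to finitely many convex problems.

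We share with [8] the observation that there are only finitely many supports, but we solve no auxiliary problem. We take one minimizing sequence and pass to the limit in its *fitted values*, which are bounded, rather than in its coefficients. The ingredients are standard, and an argument this elementary may be folklore, although we know of no published version for this problem.

The paper contains the following:

- The one-paragraph existence proof is in Sect. 5.2. It uses only Sect. 2 and can be read directly after it.
- Local minimizers are described in Sect. 3.
- Strict local minimizers are characterized in Sect. 4, which also gives a counterexample to [2, Theorem 5.3].
- Necessary conditions for global minimizers, including a sharper form of [2, Theorem 6.1], are derived in Sect. 5.1.

No result of [2] is used in our proofs.

## 2 Preliminaries

Fix a matrix $A\in\mathbb R^{M\times N}$ with columns $a_1,\dots,a_N$, a vector $d\in\mathbb R^M$, and numbers $\beta,\gamma>0$. The assumptions $\operatorname{rank}(A)=M<N$ and $a_i\ne0$ made in [2] are not needed.

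We write $u[i]$ for the entries of $u$, $\sigma(u)$ for its support, and $\|u\|_0=|\sigma(u)|$. For $\omega\subseteq\{1,\dots,N\}$, the matrix $A_\omega$ consists of the columns indexed by $\omega$, and $K_\omega$ is the subspace $\{u\in\mathbb R^N:\sigma(u)\subseteq\omega\}$. Put

$$
\psi(t)=\begin{cases}t^2/(2\gamma), & |t|<\gamma,\\ |t|-\gamma/2, & |t|\ge\gamma,\end{cases}
\qquad H(y)=\sum_{i=1}^M\psi\big(y[i]-d[i]\big),\qquad \Psi(u)=H(Au).
$$

The objective is the nonnegative function

$$
\mathcal F_d(u)=\Psi(u)+\beta\|u\|_0 .
$$

Since $\psi'(t)=\max\{-1,\min\{1,t/\gamma\}\}$, the function $\psi$ is convex and $1$-Lipschitz, and $H$ and $\Psi$ are convex and continuously differentiable. Also $\psi(t)\ge|t|-\gamma/2$ for every $t$, because $(|t|-\gamma)^2\ge0$. Summing over the residuals gives

$$
\|Au-d\|_1\le \mathcal F_d(u)+M\gamma/2\qquad\text{for all }u\in\mathbb R^N. \tag{1}
$$

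## 3 Local Minimizers

The first assertion below is the characterization in [2, Sect. 4], whose least squares version is in [3]. Continuity of $\Psi$ replaces the explicit estimates used there.

**Proposition 3.1** *Let $\hat u\in\mathbb R^N$ and $\hat\sigma=\sigma(\hat u)$. Then $\hat u$ is a local minimizer of $\mathcal F_d$ if and only if it minimizes $\Psi$ on $K_{\hat\sigma}$. It is a strict local minimizer if and only if it is the unique minimizer of $\Psi$ on $K_{\hat\sigma}$.*

*Proof* Every $u$ close enough to $\hat u$ satisfies $\sigma(u)\supseteq\hat\sigma$ and $\Psi(u)>\Psi(\hat u)-\beta$. If such a $u$ lies outside $K_{\hat\sigma}$, then $\|u\|_0\ge\|\hat u\|_0+1$, so $\mathcal F_d(u)>\mathcal F_d(\hat u)$. If it lies in $K_{\hat\sigma}$, then $\mathcal F_d(u)-\mathcal F_d(\hat u)=\Psi(u)-\Psi(\hat u)$.

Thus $\hat u$ is a (strict) local minimizer of $\mathcal F_d$ exactly when it is a (strict) local minimizer of $\Psi$ on $K_{\hat\sigma}$. By convexity, this means that it is a (unique) global minimizer of $\Psi$ on that subspace. □

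## 4 Strict Local Minimizers

### 4.1 An Exact Criterion

Proposition 3.1 reduces strictness to uniqueness in ordinary Huber regression, a classical subject; see [9, 10]. The next proof is a coordinatewise form of the fact that a differentiable convex function has a constant gradient on the solution set of a convex program [11].

**Theorem 4.1** *Let $\hat u$ be a local minimizer of $\mathcal F_d$, with support $\hat\sigma$ and residual $r=A\hat u-d$. Set $I=\{i:|r[i]|<\gamma\}$ and $J=\{i:|r[i]|=\gamma\}$. Then $\hat u$ is strict if and only if no nonzero $v\in K_{\hat\sigma}$ satisfies*

$$
(Av)[i]=0\quad(i\in I),\qquad r[i]\,(Av)[i]\ge0\quad(i\in J). \tag{2}
$$

*Proof* For $v\in K_{\hat\sigma}$, let $f_v(t)=\Psi(\hat u+tv)$. Proposition 3.1 gives $f_v'(0)=0$. Together with convexity, it also shows that $\hat u$ is not strict exactly when, for some nonzero $v\in K_{\hat\sigma}$ and some $\varepsilon>0$, the function $f_v$ is constant on $[0,\varepsilon]$. As $f_v'(0)=0$, this holds exactly when

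$$
f_v'(t)=\sum_{i=1}^M (Av)[i]\;\psi'\big(r[i]+t\,(Av)[i]\big)
$$

is constant on $[0,\varepsilon]$. Every summand is nondecreasing in $t$, so the sum is constant if and only if every summand is.

Now $\psi'$ is strictly increasing on $[-\gamma,\gamma]$ and constant on each of $(-\infty,-\gamma]$ and $[\gamma,\infty)$. Hence a summand with $i\notin I\cup J$ is always constant for small $t\ge0$. A summand with $i\in I\cup J$ is constant for small $t\ge0$ precisely under the corresponding condition in (2). □

**Corollary 4.1** *In the setting of Theorem 4.1:*

*(i) If $\hat u$ is strict, then $\operatorname{rank}(A_{\hat\sigma})=|\hat\sigma|$.*

*(ii) If $J=\emptyset$, then $\hat u$ is strict if and only if the submatrix of $A$ with rows in $I$ and columns in $\hat\sigma$ has rank $|\hat\sigma|$.*

*Proof* Every $v\in K_{\hat\sigma}\cap\ker A$ satisfies (2), which gives (i). If $J=\emptyset$, then (2) describes the kernel of the stated submatrix, which gives (ii). □

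### 4.2 A Counterexample

Part (i) of the corollary is [2, Theorem 5.1]. Theorem 5.3 of [2] asserts its converse when $J=\emptyset$. That assertion is false: the restriction to the rows in $I$ in part (ii) cannot be dropped.

**Example 4.1** Take

$$
A=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix},\qquad d=\begin{bmatrix}4\\8\end{bmatrix},\qquad\gamma=1,\qquad\beta=4 .
$$

These data meet the standing assumptions of [2]. We have $\mathcal F_d(0)=11$, and $\mathcal F_d(u)\ge8$ when $\|u\|_0\ge2$. If the support is $\{2\}$ or $\{3\}$, one residual equals $-8$ or $-4$, so $\mathcal F_d(u)\ge7.5$. Finally, for $t\ne0$,

$$
\mathcal F_d(t,0,0)=\psi(t-4)+\psi(t-8)+4\ \ge\ |t-4|+|t-8|+3\ \ge\ 7,
$$

with equality throughout exactly when $5\le t\le7$.

The global minimizers therefore form a segment, and none is strict. Yet at $\hat u=(6,0,0)^T$ the matrix $A_{\hat\sigma}$ has full column rank, and $r=(2,-2)^T$ gives $J=\emptyset$.

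The example also contradicts the strictness claim in [2, Theorem 6.3]. The error originates in the proof of [2, Theorem 5.2], which excludes interior solutions of a linear program whose objective may be constant on the feasible set. The existence theorem of [2] is not affected.

## 5 Global Minimizers

### 5.1 Necessary Conditions

Part (i) below sharpens [2, Theorem 6.1]. Part (ii) is the rank conclusion of [2, Theorem 6.3], which remains true. The comparison points in these two parts are those used in [2]. Part (iii) gives a sparsity threshold of the kind asserted in [2, Proposition 6.2].

**Proposition 5.1** *Let $\hat u$ be a global minimizer of $\mathcal F_d$ with support $\hat\sigma$.*

*(i) For each $i\in\hat\sigma$ we have $a_i\neq0$ and*

$$
|\hat u[i]|\ \ge\ \frac{\beta}{\|a_i\|_1}\ \ge\ \frac{\beta}{\sqrt M\,\|a_i\|_2}.
$$

*(ii) $\operatorname{rank}(A_{\hat\sigma})=|\hat\sigma|$, and hence $\|\hat u\|_0\le M$.*

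*(iii) If $K\ge0$ is an integer and $\beta>\Psi(0)/(K+1)$, then $\|\hat u\|_0\le K$.*

*Proof* By optimality, $\Psi(u)-\Psi(\hat u)\ge\beta$ whenever $\|u\|_0<\|\hat u\|_0$.

(i) Obtain $u$ from $\hat u$ by setting the $i$th entry to zero. Since $\psi$ is $1$-Lipschitz, $\beta\le\|Au-A\hat u\|_1=|\hat u[i]|\,\|a_i\|_1$. The second inequality follows from Cauchy–Schwarz.

(ii) Suppose that $v\in K_{\hat\sigma}\cap\ker A$ has an entry $v[i]\ne0$. Then $u=\hat u-(\hat u[i]/v[i])\,v$ has smaller support than $\hat u$ and the same value of $\Psi$, a contradiction.

(iii) We have $\beta\|\hat u\|_0\le\mathcal F_d(\hat u)\le\mathcal F_d(0)=\Psi(0)<\beta(K+1)$. □

### 5.2 Existence

**Theorem 5.1** (Akkaya and Pınar [2, Theorem 6.2], here for arbitrary $A$) *For all $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$ and $\beta,\gamma>0$, the function $\mathcal F_d$ has a global minimizer.*

*Proof* Choose $u_k$ with $\mathcal F_d(u_k)\to\inf\mathcal F_d$. There are finitely many supports, and $(Au_k)$ is bounded by (1). After passing to a subsequence, all $u_k$ therefore have the same support $\omega$, and $Au_k$ converges to some $y$. The linear subspace $AK_\omega$ of $\mathbb R^M$ is closed, so $y=A\hat u$ for some $\hat u\in K_\omega$. By continuity of $H$,

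$$
\mathcal F_d(\hat u)\ \le\ H(y)+\beta|\omega|\ =\ \lim_{k\to\infty}\mathcal F_d(u_k)\ =\ \inf\mathcal F_d. \tag{3}
$$

Hence $\hat u$ is a global minimizer. □

**Remark 5.1** Asymptotic level stability serves in [2, 3, 5, 6] to control coefficient sequences that might escape to infinity. Here $\hat u$ is chosen as a preimage of $y$, so no bound on $u_k$ is required. The penalty is constant along the subsequence, so lower semicontinuity of $\mathcal F_d$ need not be established. In contrast to [8], we do not first show that the problem on each fixed support is solvable, a fact that [2, Sect. 3.1] derives for the Huber loss by duality. Neither convexity nor differentiability is used.

The proof also gives a stronger conclusion.

**Corollary 5.1** *Every minimizing sequence of $\mathcal F_d$ has a subsequence converging to a global minimizer. In particular, the set of global minimizers is compact.*

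*Proof* Equality must hold in (3), so $\sigma(\hat u)=\omega$. By Proposition 5.1(ii), $A$ is injective on $K_\omega$. Thus $Au_k\to A\hat u$ implies $u_k\to\hat u$ along the chosen subsequence. For compactness, apply this to an arbitrary sequence of global minimizers. □

**Remark 5.2** The proof of Theorem 5.1 extends to constraints and composite penalties. Let $H\ge0$ be any continuous function with bounded sublevel sets, $C$ a nonempty polyhedron, and $u\mapsto Bu-b$ an affine map. Let $\omega(u)$ index the nonzero (respectively, positive) entries of $Bu-b$, and let $\beta_i\ge0$. Then

$$
H(Au)+\sum_{i\in\omega(u)}\beta_i
$$

attains its minimum on $C$. Indeed, take a minimizing sequence in $C$ with $\omega(u_k)=\omega$ fixed and $Au_k$ convergent. Replace $K_\omega$ by the polyhedron of all $u\in C$ with $(Bu-b)[i]=0$ (respectively, $\le0$) for every $i\notin\omega$. A linear image of a polyhedron is a polyhedron [12, Theorem 19.3] and hence closed, so the argument concludes as in (3). This covers the Heaviside-loss support vector machine and the polyhedrally constrained least squares models of [6, Sect. 1.1].

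## 6 Conclusions

The $\ell_0$-regularized Huber loss attains its minimum because, along a subsequence of any minimizing sequence, the support is constant and the fitted values converge. This replaces the asymptotic analysis in [2] and needs no assumption on the matrix. The description of local minimizers and the necessary conditions of [2] follow from short direct arguments as well. The sufficient condition for strictness in [2] needs the correction given in Theorem 4.1: when no residual lies at a breakpoint, the rank test must use only the rows on which the loss is quadratic.
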